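# THE WORST LOCAL MAXIMIZERS OF THE GMED VARIMAX NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Wang proved that the limit points of the generalized minimum entropy deconvolution (GMED) iteration are stationary points of the varimax norm $V_2^p$, $p>2$. Their theorem does not say how spiky the resulting output is. In this paper we prove that, for a single signal of length $m$ and a filter of any length, every local maximizer satisfies $V_2^p\ge c_p\,m^{2-p}$. We also show that this exponent cannot be improved. For every $\varepsilon>0$ and all large $m$, we construct a signal and a filter length for which the iteration, started from suitable least-squares spiking filters, converges to an attracting local maximizer with $V_2^p\le m^{2-p+\varepsilon}$. The global maximum in these examples tends to 1.

## §1 Introduction

The minimum entropy deconvolution of Wiggins [1] convolves a signal of length $m$ with a filter of length $l$. The filter is chosen to make the output $Y\in\mathbb R^n$, $n=m+l-1$, as spiky as possible. In the generalized method one maximizes

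$$V_2^p(Y)=\frac{\sum_t|y_t|^p}{\big(\sum_t y_t^2\big)^{p/2}},\qquad p>2, \tag{1.1}$$

and Wiggins' case is $p=4$. Equivalently, one minimizes the *effective length*

$$L(Y)=V_2^p(Y)^{-2/(p-2)}\in[1,n]. \tag{1.2}$$

An output made of $k$ equal spikes has $L=k$, and $\log L$ is the Rényi entropy of order $p/2$ of the energy distribution of $Y$.

Tang and Wang [2] proved that all limit points of the GMED iteration are stationary. They were motivated by experiments in which it always reached a maximizer. Stationarity alone guarantees nothing about $L$. Neither does local maximality, if one uses only that the outputs form a subspace, as the proof in [2] does. Examples of both facts are given in §2. We ask what the convolution structure guarantees at a local maximizer.

The closest earlier work is in blind equalization. Nonglobal stable equilibria were found by Ding, Kennedy, Anderson and Johnson [3], and those caused by a finite filter length were studied in [4,5]. Stationary points and monotone convergence for finite filters were treated in [6,7]. Schniter and Johnson [8] bounded the error of constant modulus estimators associated with a sufficiently good Wiener estimator. For the global maximum, the trace identity of Claerbout and Robinson [9] gives $\max V_2^p\ge(l/n)^{p/2}$. We know of no earlier bound that covers all local maximizers and all signals and is independent of $l$.

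In this paper we prove that every local maximizer satisfies

$$L(Y)\le C_p\,m^2, \tag{1.3}$$

whatever the filter length (Theorem 3.1). Since the unfiltered signal has $L\le m$, one might expect a linear bound. This is false. Whenever $l$ is large and $m\ge l^{1/2+\varepsilon}$, there is an open set of signals having an attracting local maximizer with $L\ge l^{1-\varepsilon}$ (Theorem 5.1). Thus the largest entropy at a local minimum is $(2+o(1))\log m$, twice the largest entropy of an input.

The examples are worst cases. We do not decide whether the loss $m^{o(1)}$ can be removed, and for $l>m^2$ we prove only (1.3).

## §2 The Stationary Points of the Varimax Norm $V_2^p$

Fix a real $p>2$ and write $V=V_2^p$. The signal is a nonzero real polynomial $x(z)=\sum_{t=0}^{m-1}x_tz^t$. Let $X$ be the $n\times l$ matrix whose columns are the coefficient vectors of $x,zx,\dots,z^{l-1}x$. Put

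$$E=\operatorname{Im}X,\qquad K=X(X^\top X)^{-1}X^\top .$$

Thus $K$ is the orthogonal projection onto $E$. The coordinate vectors are denoted by $e_t$, and $Ke_t$ is the output of the least-squares spiking filter of lag $t$. The vector $Y^{p-1}$ has the components $y_t^{p-1}:=|y_t|^{p-2}y_t$. The iterative procedure is

$$\text{GMED}:\quad Y_{(k+1)}=\frac{KY_{(k)}^{p-1}}{\|KY_{(k)}^{p-1}\|_\infty},\qquad 0\ne Y_{(0)}\in E .$$

By differentiation, a nonzero $Y\in E$ is a stationary point of $V$ on $E$ iff

$$KY^{p-1}=\mu Y,\qquad \mu=\|Y\|_p^p/\|Y\|_2^2 . \tag{2.1}$$

**Theorem 2.1** ([2, Theorem 3.2]). *Every limit point of a GMED sequence is stationary.*

**Definition 2.1.** *A stationary point $Y$ is a second-order point if*

$$(p-1)\sum_t|y_t|^{p-2}z_t^2\le\mu\|Z\|_2^2\qquad\text{for all }Z\in E,\ Z\perp Y. \tag{2.2}$$

*It is attracting if the inequality is strict for $Z\neq0$.*

By Taylor's formula, every local maximizer is a second-order point, and an attracting point is a strict local maximizer up to scaling. If the iteration is normalized on the Euclidean sphere, its derivative at a stationary point is

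$$Z\mapsto(p-1)\mu^{-1}K\operatorname{diag}(|y_t|^{p-2})Z .$$

This operator is symmetric and nonnegative on the tangent space. So (2.2) says that it has no eigenvalue greater than 1, and near an attracting point the iteration is a contraction.

**Example 2.1.** For $x=1+z$ and even $n$, the vector $(1,\dots,1)^\top$ belongs to $E$, is stationary, and has $L=n$. Hence (1.3) fails for general stationary points.

**Example 2.2.** Let $Y=(a,1,\dots,1)^\top$, with $a>1$ chosen so that $\mu=p$. Replace $E$ by the hyperplane orthogonal to $Y^{p-1}-pY$. It contains $Y$, and (2.1) holds. Every $Z$ in (2.2) has first component zero, so $Y$ is attracting. But $L(Y)\ge p^{-2/(p-2)}n$. Hence no bound in terms of the codimension holds for general subspaces.

## §3 The Proof of the Lower Bound

Put $d=m-1$. For an integer interval $I=[a,b]$ with $|I|\ge d$, let $E_I$ be spanned by the shifts $z^kx$, $a\le k\le b-d$. Let $K_I$ be the orthogonal projection onto $E_I$. The vectors of $E_I$ are supported in $I$, and $\dim E_I=|I|-d$. Let $\rho(t)=\min(t,n-1-t)$.

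The first lemma is a discrete form of a known Nikolskii-type inequality for exponential sums; see [10,11].

**Lemma 3.1.** *We have $K_{tt}\ge1-d/(\rho(t)+1)$.*

*Proof.* Let $k=\rho(t)+1$; we may assume $k>d$. Each of the $k$ intervals $I$ of length $k$ containing $t$ lies in $[0,n-1]$, so $K_{tt}\ge(K_I)_{tt}$. By translation, these $k$ numbers are the diagonal entries of $K_{[0,k-1]}$. Their sum is $k-d$. ∎

The next lemma is a finite analogue of the fact that the mean delay of an all-pass filter equals its degree.

**Lemma 3.2.** *Let $b-a\ge d$. Let $U,U'\in E_{[a,b]}$ be unit vectors orthogonal to $E_{[a+1,b]}$ and $E_{[a,b-1]}$ respectively. Then*

$$\sum_t(t-a)u_t^2+\sum_t(b-t)u_t'^{\,2}=d. \tag{3.1}$$

*Proof.* We have

$$K_{[a,b]}=UU^\top+K_{[a+1,b]}=U'U'^\top+K_{[a,b-1]} .$$

Multiply the $t$-th diagonal entries by $t$ and sum. The projection $K_{[a+1,b]}$ is the translate of $K_{[a,b-1]}$ by one step, and its trace is $b-a-d$. Hence $\sum tu_t^2+b-a-d=\sum tu_t'^{\,2}$, which is (3.1). ∎

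**Theorem 3.1.** *For every $p>2$ there are $C_p,c_p>0$ such that, for every nonzero signal of length $m$ and every filter length, each second-order point satisfies*

$$L(Y)\le C_p\,m^2,\qquad V_2^p(Y)\ge c_p\,m^{2-p}. \tag{3.2}$$

*In particular, this holds at every local maximizer.*

*Proof.* Normalize $\|Y\|_2=1$ and write $L=L(Y)$, so that $\mu=L^{1-p/2}$. Put

$$\gamma=1-\frac2p,\qquad \kappa=\frac{p-2}{4(p-1)},\qquad M=\Big\lceil \frac m\kappa\Big\rceil,\qquad D=\Big\lceil\frac{32Mm}{\gamma^2}\Big\rceil .$$

We may assume $L\ge2M\kappa^{-1/\gamma}$, since otherwise (3.2) holds. Then $n\ge8M$. By the Hölder inequality, for any set $A$ of at most $2M$ indices,

$$\sum_{t\in A}y_t^2\le(2M/L)^\gamma\le\kappa<\tfrac14 . \tag{3.3}$$

Let $I=[M,n-1-M]$. For $t\in I$, take $Z=Ke_t-y_tY$ in (2.2). By Lemma 3.1 and (3.3),

$$z_t=\|Z\|_2^2=K_{tt}-y_t^2\ge1-2\kappa=\frac p{2(p-1)} .$$

Keeping only the $t$-th term in (2.2), we obtain

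$$|y_t|^{p-2}\le\frac{2\mu}p,\quad\text{and hence}\quad y_t^2\le\frac1L,\qquad t\in I. \tag{3.4}$$

Let $W$ equal $Y-\mu^{-1}Y^{p-1}$ on $I$ and zero elsewhere. By (2.1), $W\perp E_I$. By (3.4), $w_t=\theta_ty_t$ on $I$, with $\gamma\le\theta_t\le1$. So $\|W\|_2\le1$, and (3.3) gives

$$\gamma/2\le Y^\top W=Y^\top(K-K_I)W\le\|(K-K_I)W\|_2 . \tag{3.5}$$

Pass from $[0,n-1]$ to $I$ by deleting one endpoint at a time. This produces an orthonormal basis $U_1,\dots,U_{2M}$ of $E\ominus E_I$, and each $U_j$ is one of the vectors in Lemma 3.2. Both sums in (3.1) are nonnegative. By Markov's inequality, each $U_j$ therefore has energy at most $d/D$ on the set $\{t:\rho(t)\ge M+D\}$.

Let $W''$ be the restriction of $W$ to this set, and let $W'=W-W''$. Then

$$\|(K-K_I)W''\|_2^2=\sum_j(U_j^\top W'')^2\le\frac{2Md}D\le\frac{\gamma^2}{16}.$$

The vector $W'$ has at most $2D$ nonzero components, so $\|W'\|_2^2\le2D/L$ by (3.4). Now (3.5) gives $\gamma/4\le\sqrt{2D/L}$. Thus $L\le32D/\gamma^2\le C_pm^2$. ∎

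## §4 The Construction of the Signal

We construct a signal for which $K$ is almost of rank one on a short initial interval, while the corresponding columns are spread thinly over all the remaining coordinates.

The idea is to let the outputs of frequency $\omega$ occupy the times between two group delays $\tau_1(\omega)$ and $\tau_2(\omega)$. This time interval is nearly the whole window for most $\omega$, which keeps $m$ small. It is short near $\omega=0$, so a slowly varying pulse placed at the beginning couples to essentially one output.

Fix $0<\eta<1/100$ and let $l\to\infty$. Constants may depend on $\eta$, and in §5 on $p$. Put

$$R=l^\eta,\qquad T_0=\lceil R\sqrt l\,\rceil,\qquad M=\lceil RT_0\rceil,$$

and define the integer intervals $H=[-3M,-M)$ and $B=[-M,l+M)$.

A sequence $(a_t)_{t\in\mathbb Z}$ is identified with the function $\sum a_tz^t$, where $z=e^{i\omega}$, $|\omega|\le\pi$. Products are products of functions, and the spaces in this section are complex. The norms $\|a\|_1,\|a\|_2,\|a\|_\infty$ always refer to the coefficients. We also use the two submultiplicative norms

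$$\|a\|_*=\sum_t(1+|t|)|a_t|,\qquad \|a\|_{BV}=\sup_\omega|a|+\int|a'|\,d\omega .$$

Note that $\|a\|_*\le C\|a\|_{C^2}$. A quantity is *negligible* if it is $O(l^{-k})$ for every $k$. A sequence is *concentrated* on a set if its part outside the set has negligible $\|\cdot\|_*$ norm. The projection onto the indices $t\ge0$ is denoted by $P$.

**The delays.** Let $N\in[\sqrt l/2,\,2\sqrt l]$ be a real number, to be chosen below. Put $r=1-1/N$, $\langle\omega\rangle=|\omega|+1/N$, and

$$b(z)=\frac{z-r}{1-rz}=e^{i\alpha(\omega)},\qquad \sigma=N^2\alpha'=\frac{2N-1}{|1-rz|^2}.$$

Then

$$\sigma\asymp N\langle\omega\rangle^{-2},\qquad \sigma\le2N^3,\qquad |\sigma^{(k)}|\le C_k\sigma\langle\omega\rangle^{-k},\qquad \int_0^\pi\sigma=\pi N^2 .$$

Fix a smooth odd nondecreasing $\chi$ equal to 1 on $[1,\infty)$. Let $q$ be the smooth odd $2\pi$-periodic function equal to $\chi(N^{3/2}\omega)\chi(N^{1/2}(\pi-\omega))$ on $[0,\pi]$. Thus $|q|=1$ outside two arcs, around $0$ and $\pi$, of length $\asymp\sigma^{-1/2}$. The even function $\xi(\omega)=\int_\omega^\pi q\sigma$ satisfies

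$$0\le\xi\le\pi N^2,\qquad \xi(0)\sim\pi N^2,\qquad \xi+N\asymp N/\langle\omega\rangle . \tag{4.1}$$

Fix a smooth $\beta$ with $0\le\beta'\le1$, $\beta(v)=v$ for $v\ge-1/2$, and $\beta(v)=-1$ for $v\le-2$. Define

$$u=N^2\beta(1-\xi/N^2),\qquad \Delta^2=4T_0(T_0+N^2)\asymp RN^3,$$

$$T=f(u),\qquad f(u)=\tfrac12\big(u+\sqrt{u^2+\Delta^2}\big).$$

Since $f(-N^2)=T_0$, and $\xi\ge3N^2$ for $|\omega|\le1/(20N)$, we have

$$T_0\le T\le2N^2,\qquad T=T_0\ \text{ for }|\omega|\le1/(20N). \tag{4.2}$$

The difference $T-(N^2-\xi)_+$ lies in $[0,\Delta/2]$. It is at most $3T_0$ where $\xi\le N^2/2$, and the remaining arc has length $O(1/N)$. By (4.1), the mean of $T$ over the circle is therefore $N^2+O(T_0)$. By continuity we can choose $N$ so that this mean equals $l$. Then $N^2=l+O(T_0)$.

Let $\tau_1=\xi/4+c_0$, where $c_0\in[0,1)$ makes the mean of $\tau_1$ an integer, and let $\tau_2=\tau_1+T$. Then

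$$\xi/4\le\tau_j\le N^2-\xi/20+4T_0 . \tag{4.3}$$

Indeed, this is immediate where $\xi\le N^2/2$, and elsewhere $\tau_2\le(\pi/4+o(1))N^2$. Finally, put

$$G_j=\exp\Big(i\int_0^\omega\tau_j\Big),\qquad \Theta_0=G_2\overline{G_1}.$$

These are smooth unimodular functions on the circle, with real coefficients and with $\|\cdot\|_*$ norms bounded by a power of $l$.

**Lemma 4.1.** *The functions $G_1,G_2$ are concentrated on $B$. There is a Blaschke product $\Theta$ of degree $l$, with real coefficients and $\Theta(1)=1$, such that $\|\Theta-\Theta_0\|_*$ is negligible.*

*Proof.* We use the following form of integration by parts. Let $G=\exp(i\int\tau)$ be smooth on the circle. Suppose that $D=|\tau-t|>0$ and that, for a number $Q\ge1$,

$$|\tau^{(k)}|\le C_kD(D/Q)^k,\qquad k\ge1. \tag{4.4}$$

The successive amplitudes $a_0=1$, $a_{j+1}=(a_j/(\tau-t))'$ satisfy $|a_j^{(k)}|\le C_{jk}Q^{-j}(D/Q)^k$, by induction. Hence the $t$-th coefficient of $G$ is $O(Q^{-j})$ for every $j$.

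For $k\ge1$ we have $|\xi^{(k)}|\le C_k\sigma^{(k+1)/2}$. Also $|f^{(j)}|\le C_j\Delta^{1-j}$ for $j\geq1$, and $\sqrt\sigma\le\Delta\le N^2$. By the chain rule, the bound for $\xi^{(k)}$ holds for $u,T,\tau_1,\tau_2$ as well.

Let $t\notin B$ and $\lambda=\operatorname{dist}(t,[0,l])\ge M$. By (4.1) and (4.3),

$$|\tau_j-t|\ge(\xi+\lambda)/20\ge c\sqrt\sigma\,Q,\qquad Q=N^{1/2}+\lambda N^{-3/2}.$$

So (4.4) holds, and summing over $t$ proves the first assertion.

Next we show that

$$|T^{(k)}|\le C_kT(T/R)^k. \tag{4.5}$$

For $|\omega|\ge1$ this follows from $T\asymp N^2$ and $\sigma\asymp N$. For $|\omega|\le1$ we have $|u^{(k)}|\le C_kN^{k+2}$, because $u$ is constant on the arc where $|q|\ne1$. Put $w=\sqrt{u^2+\Delta^2}\le2N^2$. From $f'=f/w$ we get $|f^{(j)}|\le C_jfw^{-j}$, and hence $|T^{(k)}|\le C_kT(N^3/w)^k$. Since $Tw\ge\Delta^2/4\ge cRN^3$, (4.5) follows.

For $t<0$, (4.5) gives (4.4) with $\tau=T$ and $Q=R(1+|t|/(2N^2))$. Thus $\Theta_0$ is concentrated on $t\ge0$. Consequently $\log|P\Theta_0|^2=\sum d_tz^t$ has negligible $\|\cdot\|_*$ norm, by the power series of the logarithm. Set

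$$\Theta=(P\Theta_0)\exp\Big(-\frac{d_0}2-\sum_{t>0}d_tz^t\Big).$$

This function is analytic in the disc, continuous on its closure and unimodular on the circle, so it is a finite Blaschke product. Its coefficients are real, and $\|\Theta-\Theta_0\|_*$ is negligible. Hence $\Theta(1)=1$, and its degree is the winding number $l$ of $\Theta_0$. ∎

We recall van der Corput's lemma [12, Ch. VIII]: if $\Phi$ is real and smooth and $|\Phi''|\ge\lambda$ on an interval, then $|\int ae^{i\Phi}|\le C\lambda^{-1/2}\|a\|_{BV}$ on that interval.

**Lemma 4.2.** *Let $G$ be $G_1$ or $G_2$. For smooth $a$ and for integers $s\ne t$,*

$$\|G\sqrt\sigma\,a\|_\infty\le R\,\|a\|_{BV}, \tag{4.6}$$

$$|(GP\overline G)_{st}|\le\frac{CR^2\log l}{|s-t|}. \tag{4.7}$$

*Proof.* Let $\tau$ be the corresponding delay. We have

$$\tau_1'/\sigma=-q/4,\qquad \tau_2'/\sigma=q\big(f'(u)\beta'(1-\xi/N^2)-1/4\big). \tag{4.8}$$

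Since $\xi$ is monotone on each half circle and $f'$ is monotone and bounded, both functions have total variation $O(1)$.

The product $f'\beta'$ is at least $1/2$ for $u\ge0$ and at most $1/8$ for $u\le-2\Delta$. The set $-2\Delta<u<0$ consists of two arcs on which $|u'|=\sigma\asymp N^3$. Thus $|\tau'|\ge\sigma/8$ outside four arcs, over which the integral of $\sqrt\sigma$ is $O(\sqrt R)$.

Divide the rest of the circle into $O(\log l)$ intervals on which $\sigma$ is monotone and varies by a bounded factor. Van der Corput's lemma gives, uniformly in $\omega$ and $t$,

$$\Big|\int_{-\pi}^\omega G\sqrt\sigma\,z^{-t}\Big|\le C(\sqrt R+\log l)\le R .$$

Integration by parts proves (4.6).

For (4.7) we use a commutator, as in the Christoffel–Darboux formula. The operator $\partial=-i\,d/d\omega$ commutes with $P$, and $\overline G\partial G=\partial+\tau$. Hence

$$(s-t)(GP\overline G)_{st}=\big(G(\Gamma^*-\Gamma)\overline G\big)_{st},\qquad \Gamma=P\tau(1-P).$$

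It suffices to bound the entries of $G\Gamma\overline G$.

Let $\psi=\sqrt{1-r^2}/(1-rz)$. Since $|\psi|^2=\alpha'$, the functions $\psi b^j$, $j\in\mathbb Z$, form an orthonormal basis. Those with $j\ge0$ span the range of $P$. Write $\tau=N^2a(\alpha)=N^2\sum a_kb^k$. Then

$$(G\Gamma\overline G)_{st}=N^2\sum_{j\ge0,\ k\ge1}a_{j+k}\,(G\psi b^j)_s\,\overline{(G\psi b^{-k})_t}.$$

Since $a'(\alpha)=\tau'/\sigma$, we have $\int|a''|\le C$ by (4.8). For $k\ge1$,

$$a_k=-\frac1{2\pi}\int_{-\pi}^{\pi}\!\int_0^1a''(\theta)\,e^{-ik\theta}\rho^{k-1}\log\frac1\rho\;d\rho\,d\theta .$$

Put $b_\theta=e^{-i\theta}b$ and sum the two geometric series. This gives

$$(G\Gamma\overline G)_{st}=-\frac1{2\pi}\iint a''(\theta)\log\frac1\rho\,\Big(\frac{GN\psi}{1-\rho b_\theta}\Big)_s\,\overline{\Big(\frac{GN\psi}{b_\theta-\rho}\Big)_t}\;d\rho\,d\theta .$$

Here $N\psi=\sqrt\sigma\,\psi/|\psi|$, and $\|\psi/|\psi|\|_{BV}\le C$. The functions $(1-\rho b_\theta)^{-1}$ and $(b_\theta-\rho)^{-1}$ have $BV$ norm at most $C/(1-\rho)$. By (4.6), each of the two coefficients in the integral is at most $CR/(1-\rho)$. By Parseval's identity, each is also at most $N/\sqrt{1-\rho}$. Using the second bound for $1-\rho<N^{-2}$ and the first elsewhere, we find that the integral is $O(R^2\log l)$. ∎

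Let $\mathcal M$ be the range of the projection $P-\Theta P\overline\Theta$. We use the following standard facts about this space, including the orthogonal basis of Clark [13]. It has dimension $l$. For $|\zeta|=1$, the function

$$k_\zeta=\frac{1-\overline{\Theta(\zeta)}\,\Theta}{1-\bar\zeta z}$$

belongs to $\mathcal M$, satisfies $\langle F,k_\zeta\rangle=F(\zeta)$ for $F\in\mathcal M$, and has $\|k_\zeta\|_2^2=|\Theta'(\zeta)|$. The set $\Sigma=\{\zeta:\Theta(\zeta)=1\}$ consists of $l$ points of the circle, and $\{k_\zeta\}_{\zeta\in\Sigma}$ is an orthogonal basis of $\mathcal M$.

In our case $|\Theta'|-T$ is negligible, so $1\le\|k_\zeta\|_2\le2N$. The orthogonal projection $K_0$ onto $E_0=G_1\mathcal M$ differs from $G_1P\overline{G_1}-G_2P\overline{G_2}$ by an operator of negligible norm. So (4.7) gives

$$\sum_{|t|\le2l}|(K_0)_{st}|\le R^3\qquad\text{for all }s. \tag{4.9}$$

**The pulse.** Fix a smooth $\Psi$ with $0\le\Psi\le1$, supported in $[-3,-2]$ and equal to 1 on $[-2.9,-2.1]$. Let $g_t=\Psi(t/M)$. Summation by parts gives

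$$\Big|\frac{d^jg}{d\omega^j}\Big|\le C_{jk}M^{j+1}(1+M|\omega|)^{-k}. \tag{4.10}$$

Since $M/N\asymp R^2$, the function $g$ and its derivatives are negligible for $|\omega|\ge1/(20N)$. On the remaining arc, $\Theta_0=z^{T_0}$ by (4.2). Hence $\|g\Theta-gz^{T_0}\|_*$ is negligible, and $g(1-\Theta)$ is concentrated on $H$.

For $j\in H$ define $\phi_j=T_0^{-1/2}K_0(G_1\bar gz^j)$. Then

$$\langle G_1F,\phi_j\rangle=T_0^{-1/2}(gF)_j,\qquad F\in\mathcal M. \tag{4.11}$$

**Lemma 4.3.** *Uniformly for $j,k\in H$,*

$$\|\phi_j\|_\infty\le CR^{11/2}/N,\qquad \langle\phi_j,\phi_k\rangle=g_jg_k+O(1/R).$$

*Proof.* We have $\sigma^{-1/2}\le CN^{-1/2}\langle\omega\rangle$ and $|(\sigma^{-1/2})'|\le CN^{-1/2}$. By (4.10), $\|\bar g\sigma^{-1/2}\|_{BV}\le CMN^{-3/2}$. Hence (4.6) gives $\|G_1\bar gz^j\|_\infty\le CR^3N^{-1/2}$. This sequence is concentrated on $[-2l,2l]$. The first estimate now follows from (4.9) and $T_0\asymp RN$.

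Let $\zeta=e^{i\omega}$ with $|\omega|\le1/(20N)$. In the identity

$$\|k_\zeta-k_1\|_2^2=|\Theta'(\zeta)|+|\Theta'(1)|-2\operatorname{Re}k_1(\zeta),$$

we may replace $\Theta$ by $z^{T_0}$ with negligible error, because their difference is negligible in $C^1$ on this arc. The expression then becomes $\sum_{0\le t<T_0}|\zeta^t-1|^2\le T_0^3\omega^2$. Outside the arc, $g$ is negligible. Thus, for a unit vector $F\in\mathcal M$,

$$|(gF)_j-F(1)g_j|\le\frac1{2\pi}\int|g(\zeta)|\,\|k_\zeta-k_1\|_2\,d\omega\le\frac{CT_0^{3/2}}M .$$

Put $v_0=T_0^{-1/2}G_1k_1$. By (4.11), $\|\phi_j-g_jv_0\|_2\le CT_0/M\le C/R$. Since $\|v_0\|_2-1$ is negligible, the second estimate follows. ∎

We now turn these objects into an exact finite convolution. Put $\Lambda=R^6$.

**Theorem 4.1.** *Let $l$ be large and $l^{-1}\le h\le(\Lambda\sqrt M)^{-1}$. There is a nonzero real signal of length $4M+1$ whose projection $K$ for filter length $l$, with the coordinates indexed by $H\cup B$, satisfies*

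$$K_{jk}=h^2(g_jg_k+o(1)),\qquad j,k\in H, \tag{4.12}$$

$$|K_{jt}|\le h\Lambda/\sqrt l,\qquad j\in H,\ t\in B, \tag{4.13}$$

$$\sum_{t\in B}|K_{st}|\le\Lambda,\qquad s\in B. \tag{4.14}$$

*The $o(1)$ is uniform in $j,k,h$.*

*Proof.* First we record a division estimate. If $\|a\|_*<\infty$, $|\zeta|=1$ and $a(\zeta)=0$, the coefficients of $a/(1-\bar\zeta z)$ are

$$\bar\zeta^{\,t}\sum_{s\le t}a_s\zeta^s=-\bar\zeta^{\,t}\sum_{s>t}a_s\zeta^s. \tag{4.15}$$

So the quotient has $\ell^1$ norm at most $\|a\|_*$. If $a$ is concentrated on $B$ or on $H$, the quotient has negligible $\ell^1$ norm outside that interval. Apply this to $G_1(1-\Theta)$ and $g(1-\Theta)$, and expand in the basis $\{k_\zeta\}_{\zeta\in\Sigma}$. It follows that, for unit vectors $F\in\mathcal M$, $G_1F$ has negligible $\ell^1$ norm outside $B$, and $gF$ has negligible $\ell^1$ norm outside $H$.

The function

$$\Phi=(G_1+hT_0^{-1/2}g)(1-\Theta)$$

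is concentrated on $H\cup B$ and vanishes on $\Sigma$. Its truncation to $H\cup B$ therefore has negligible values on $\Sigma$. We remove these values by subtracting a combination of the truncations to $B$ of the functions $G_1k_\zeta$, $\zeta\in\Sigma$. The matrix of their values on $\Sigma$ differs negligibly from a diagonal matrix with entries of modulus at least 1. So the required combination exists and has negligible coefficients.

Now take real parts of the coefficients of the corrected sequence. Since $\Sigma$ is closed under conjugation, we obtain a real sequence $\widetilde\Phi$, supported in $H\cup B$ and vanishing on $\Sigma$, with $\|\widetilde\Phi-\Phi\|_*$ negligible. Thus

$$\widetilde\Phi=z^{-3M}x(z)\prod_{\zeta\in\Sigma}(1-\bar\zeta z)$$

for a real polynomial $x$ of degree less than $4M$. We regard $x$ as a signal of length $4M+1$. By Lagrange interpolation, its complexified output space, indexed by $H\cup B$, is spanned by the quotients $\widetilde\Phi/(1-\bar\zeta z)$, $\zeta\in\Sigma$.

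Define linear maps on $E_0$ by

$$\iota(G_1k_\zeta)=\frac{\widetilde\Phi}{1-\bar\zeta z}\quad(\zeta\in\Sigma),\qquad Av=h\sum_{j\in H}\langle v,\phi_j\rangle e_j .$$

By (4.11) and the division estimate, $\iota$ differs negligibly in operator norm from $v\mapsto v+Av$. Unit vectors of $E_0$ are negligible on $H$. Therefore $\iota^*\iota$ differs negligibly from $1+A^*A$; in particular $x\ne0$. Also $\iota^*e_t$ differs negligibly from

$$\nu_t=\begin{cases}h\phi_t,&t\in H,\\ K_0e_t,&t\in B.\end{cases}$$

We have $K=\iota(\iota^*\iota)^{-1}\iota^*$ and $(1+A^*A)^{-1}=1-A^*(1+AA^*)^{-1}A$. Hence, up to a negligible term,

$$|K_{st}-\langle\nu_t,\nu_s\rangle|\le\|A\nu_s\|_2\|A\nu_t\|_2 . \tag{4.16}$$

Put $\delta=R^{11/2}/N$. By Lemma 4.3, $\|A\nu_t\|_2\le C\sqrt M\,h^2$ for $t\in H$, and $\|A\nu_t\|_2\le C\sqrt M\,h\delta$ for $t\in B$. Since $Mh^2\le R^{-12}$, the errors in (4.16) are $o(h^2)$ on $H\times H$, $o(h\delta)$ on $H\times B$, and $O(1/l)$ on $B\times B$. Lemma 4.3 and (4.9) now give (4.12)–(4.14). ∎

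## §5 The Proof of the Sharpness

**Theorem 5.1.** *Let $p>2$ and $\varepsilon>0$. For every $l\ge l_0(p,\varepsilon)$ and every $m\ge l^{1/2+\varepsilon}$, there is a nonempty open set of signals in $\mathbb R^m$ with the following property. For at least $\sqrt l$ lags $j$, the GMED sequence with filter length $l$ and $Y_{(0)}=Ke_j$ converges to an attracting local maximizer $Y$ with*

$$L(Y)\ge l^{1-\varepsilon}. \tag{5.1}$$

*Proof.* In the notation of §4, define $\mu_0$ and $h>0$ by

$$\mu_0=\Lambda^{p+1}l^{1-p/2}=h^p\sum_jg_j^p .$$

Then $Mh^p\asymp\mu_0$ and $h\ge l^{-1/2}$, and

$$Mh^2\Lambda^2\asymp(M/l)^{1-2/p}\Lambda^{4+2/p}\le CR^{32}\,l^{1/p-1/2}.$$

Choose $\eta<1/100$ so small that

$$32\eta<\frac12-\frac1p,\qquad \frac{12(p+1)}{p-2}\,\eta<\varepsilon .$$

For large $l$, Theorem 4.1 applies and $4M+1\le l^{1/2+\varepsilon}$. Take the signal given by that theorem.

*An invariant set.* For a constant $C_1\ge1$, let

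$$\mathcal U=\big\{Y\in E:\ |y_j-hg_j|\le h/10\ \ (j\in H),\quad |y_t|\le C_1\Lambda/\sqrt l\ \ (t\in B)\big\}.$$

This set is compact and does not contain 0. If $g_j=1$, then $Ke_j/h\in\mathcal U$ by (4.12) and (4.13). There are at least $M/2\ge\sqrt l$ such lags.

For $Y\in\mathcal U$, put $S(Y)=h\sum_{j\in H}g_jy_j^{p-1}$. The indices with $g_j=1$ have $y_j\ge0.9h$. A negative term requires $g_j\le0.1$ and $|y_j|\le0.1h$. Hence $S(Y)\asymp Mh^p\asymp\mu_0$, with constants independent of $C_1$.

For $j\in H$, (4.12) and (4.13) give

$$(KY^{p-1})_j=hg_jS(Y)+o(Mh^{p+1})+O\big(h\Lambda^pl^{1-p/2}\big)=h\big(g_jS(Y)+o(\mu_0)\big). \tag{5.2}$$

For $t\in B$, (4.13) and (4.14) give

$$|(KY^{p-1})_t|\le\frac{h\Lambda}{\sqrt l}\,2M(2h)^{p-1}+\Lambda\Big(\frac{C_1\Lambda}{\sqrt l}\Big)^{p-1}=\frac\Lambda{\sqrt l}\big(2^pMh^p+o(\mu_0)\big).$$

Choose $C_1$ large in terms of $p$, and then let $l$ be large. The map $Y\mapsto Y'=KY^{p-1}/S(Y)$ sends $\mathcal U$ into itself, and $y_j'=h(g_j+o(1))$ uniformly on $H$. So a GMED sequence started at one of the chosen $Ke_j$ consists of positive multiples of points of $\mathcal U$. By Theorem 2.1, it has a limit point that is a positive multiple of a stationary point $Y\in\mathcal U$.

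*The value at this point.* Since $Y'$ is a positive multiple of $Y$, we may replace $Y$ by $Y'$ and assume that $y_j=h(g_j+o(1))$ on $H$. Then $S(Y)\sim\mu_0$. Comparing (2.1) with (5.2) at an index with $g_j=1$, we get $\mu\sim\mu_0$. Also

$$\|Y\|_p^p=(1+o(1))\mu_0+O\big(\Lambda^pl^{1-p/2}\big)\sim\mu_0 .$$

Therefore $\|Y\|_2^2=\|Y\|_p^p/\mu\to1$ and $V(Y)\sim\mu_0$. It follows that

$$L(Y)\sim l\,\Lambda^{-2(p+1)/(p-2)},$$

which exceeds $l^{1-\varepsilon}$ for large $l$.

*Attraction.* Write $\Omega=\operatorname{diag}(|y_t|^{p-2})=\Omega_H+\Omega_B$, according to the two intervals. We have

$$\|\Omega_B\|_2\le(C_1\Lambda/\sqrt l)^{p-2}=o(\mu).$$

The nonzero eigenvalues of $K\Omega_HK$ are those of $\Omega_H^{1/2}K\Omega_H^{1/2}$. By (4.12), the latter is a matrix of rank one plus a matrix with entries $o(h^p)$ supported on $H\times H$. The second matrix has norm $o(Mh^p)=o(\mu)$. By the minimax principle, the second largest eigenvalue of $K\Omega K$ is $o(\mu)$.

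But $Y$ is an eigenvector of $K\Omega K$ with eigenvalue $\mu$. So all eigenvalues on $Y^\perp$ are $o(\mu)$, and (2.2) is strict. Thus $Y$ is attracting, and the whole sequence converges to its limit point.

Finally, append zeros to the signal to reach length $m$. This only appends zero coordinates to all outputs. The projection $K$ depends continuously on the nonzero signal. A local contraction, and the entry of finitely many given orbits into its neighborhood, persist under small changes of $K$. So does the strict inequality $L>l^{1-\varepsilon}$. Hence the conclusion holds on an open set of signals. ∎

In particular, the signal may be taken with nonzero first and last samples.

**Corollary 5.1.** *Let $v_p(m)$ be the infimum of $V_2^p$ over all local maximizers, all nonzero signals of length $m$, and all filter lengths. For each fixed $p>2$,*

$$c_p\,m^{2-p}\le v_p(m)\le m^{2-p+o(1)},\qquad m\to\infty. \tag{5.3}$$

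*Moreover, for each $\varepsilon>0$ and all large $m$, a value at most $m^{2-p+\varepsilon}$ occurs at an attracting local maximizer of a problem whose global maximum is $1-o(1)$.*

*Proof.* The lower bound is Theorem 3.1. For $0<\epsilon<1/2$, apply Theorem 5.1 with $\epsilon$ and $l=\lfloor m^{2/(1+2\epsilon)}\rfloor$. It gives an attracting local maximizer with $V\le l^{(1-\epsilon)(1-p/2)}$. Since $\epsilon$ is arbitrarily small, the upper bound follows.

As in [9], the identity $\operatorname{tr}K=l$ gives a lag $t$ with $K_{tt}\ge l/n$. Since $\|Ke_t\|_2^2=K_{tt}$,

$$V(Ke_t)\ge K_{tt}^{p/2}\ge(l/n)^{p/2}.$$

This tends to 1, because $m=o(l)$. ∎

For Wiggins' norm $V_2^4$, the worst local maximum is therefore $m^{-2+o(1)}$, whereas every unfiltered signal has $V_2^4\ge m^{-1}$.
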